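# Restarts Cannot Make Comparison-Based Search of a Fixed Neighborhood Efficient for the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that search a fixed neighborhood structure from several starting tours, and that learn about the distances only by comparing tours within the current neighborhood. Suppose such an algorithm finds an optimal tour of every symmetric $n$-city problem with probability at least $1/2$. With at most $2^{n^\gamma}$ starts, $0<\gamma<1$, it needs neighborhoods of size $(n!)^{(1-\gamma)/2-o(1)}$, while size $O(\sqrt{n!})$ suffices with polynomially many adaptively chosen starts. With any number of starts it must examine $2^{\Omega(n)}$ tours in the worst case, and $2^{O(n)}$ suffice.

## I. Introduction

This paper asks how much neighborhood search for the symmetric Traveling Salesman Problem (TSP) can gain by being restarted. Weiner, Savage and Bagchi (13) proved that if every local optimum is to be a global one, the neighborhoods must contain at least about $((n-2)/2)!=(n!)^{1/2-o(1)}$ tours. Their argument places the search at the second best tour. In practice, as they point out, one tries many starts and keeps the best result, so that one good start is enough. Their bound does not cover this procedure.

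We prove lower bounds that do. They hold for every fixed neighborhood structure and every way of choosing starts and moves, provided the choices rest only on chance and on comparisons made within neighborhoods. We require success with probability at least $1/2$ on every instance.

* With at most $2^{n^\gamma}$ starts, the neighborhoods must have size $(n!)^{(1-\gamma)/2-o(1)}$. If the current tour takes part in every comparison, the bound rises to $(n!)^{1-\gamma-o(1)}$.
* Size $O(\sqrt{n!})$ suffices with $O(n^3\log^3 n)$ adaptively chosen starts. Thus the exponent $1/2$ of (13) is exactly right when the number of starts allowed lies between $n^4$ and $2^{n^{o(1)}}$.
* Either the neighborhoods have size $(n!)^{\Omega(1)}$ or there are $2^{\Omega(n)}$ starts. The least possible worst-case number of tours examined is $2^{\Theta(n)}$.

Section II describes the algorithms and earlier work. Section III gives a condition under which comparisons cannot locate the optimum, and section IV supplies tools for meeting it. The lower bounds are proved in sections V and VI, and the upper bounds in section VII.

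## II. The TSP and Search with Restarts

A *parameter* $x$ assigns a real length to each link between two of the cities $1,\dots,n$. We identify each of the $M=(n-1)!/2$ tours $s$ with its 0–1 vector of links, so that its cost is $x\cdot s$. A *neighborhood structure* assigns to each tour $s$ a set of tours $N(s)$ that does not depend on $x$. Its *size* is $D=\max_s|N(s)|$, which we take to be at least 1.

**Definition:** A *search with $r$ starts* makes at most $r$ runs, each beginning at a tour of its choice. At the current tour $s$ it may compare the costs of any two members of $\{s\}\cup N(s)$, with outcome $<$, $=$ or $>$, and it may move to a cheaper member of $N(s)$. A run ends when all of $N(s)$ has been examined and contains no cheaper tour. After the last run, the best of the final tours is reported.

Every choice may depend on random bits and on all earlier outcomes, including those of earlier runs. Memory and computation are unlimited, but there is no other access to $x$. The search is *direct* if the current tour takes part in every comparison. It is *reliable* if for every $x$ it reports an optimal tour with probability at least $1/2$.

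Taking the first improvement found, as Lin (9) does, is direct. Taking the best improvement is permitted but need not be direct. The definition excludes neighborhoods built from the distances. It also excludes steering later runs by freely comparing the results of earlier ones. Some such restriction is needed, in view of the following result, which builds on (8).

**Theorem A** (Cohen-Addad et al. (3), Theorem 1.1): Let $\mathcal F$ be a family of subsets of a $d$-element set with unknown real weights. A randomized algorithm finds a member of least weight using an expected $O(d\log^2 d\,\log|\mathcal F|)$ comparisons between members.

The closest lower bounds after (13) are those of Papadimitriou and Steiglitz. They showed that a structure with no false local optima cannot be searched in polynomial time unless P = NP (11). They also constructed instances with very many false local optima for exchanges of up to a constant fraction of the links (12). The first result is conditional and concerns all starts, and the second concerns particular neighborhoods. Doerr and Lengler (4) give lower bounds for searches that accept no worse solution, on specially designed functions of bit strings. It is noted in (3) that weighted minimum cut needs exponentially many nonadaptive comparisons.

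Our starting point is that the pairs a search could ever compare form a set fixed in advance. There are at most $MD^2$ of them, and at most $MD$ for a direct search.

**Definition:** A set $\Pi$ of pairs of tours *leaves $k$ candidates* if there are at least $k$ parameters that give the same outcome on every pair in $\Pi$, and no tour is optimal for two of them.

**Lemma 1:** If a search with $r$ starts compares only pairs in $\Pi$ during its runs, and $\Pi$ leaves $k$ candidates, then for some parameter it succeeds with probability at most $r/k$.

**Proof:** Fix the random bits. The final tours are the same for all the parameters in the definition, and they are optimal for at most $r$ of these. Now average over the random bits. QED

The sets $\Pi$ that concern us contain many more pairs than there are tours.

## III. A Theorem Concerning Hidden Optima

A *face* is the set of optimal tours for some parameter. If $F$ is the face of $x$, the tours of $F$ that minimize $x'\cdot s$ again form a face, namely that of $x+\eta x'$ for small $\eta>0$. Let $W(F)$ be the linear span of the differences of tours in $F$.

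Given distinct *key links* $e_1,\dots,e_m$, write $b(u)=(u[e_1],\dots,u[e_m])$ for any vector $u$ indexed by links.

**Definition:** A pair of tours $s,s'$ *exposes* $F$ if $s-s'\in W(F)$ and $b(s)\ne b(s')$. The tours need not belong to $F$.

**Theorem 1:** If no pair in $\Pi$ exposes the face $F$, then $\Pi$ leaves $|b(F)|$ candidates.

**Proof:** Let $F$ be the face of $x$, so that $x\in W(F)^\perp$. A vector outside $W(F)$ is not orthogonal to all of $W(F)^\perp$. We may therefore perturb $x$ within $W(F)^\perp$, keeping its face, so that $x\cdot u\neq0$ for every difference of tours $u\notin W(F)$.

For $a\in b(F)$, obtain $x_a$ from $x$ by adding $\eta(1-2a_i)$ to the length of each $e_i$. For small $\eta>0$, the optimal tours of $x_a$ are the tours $s\in F$ with $b(s)=a$. These sets are disjoint.

Let $u$ be the difference of a pair in $\Pi$. If $u\notin W(F)$, then $x_a\cdot u$ has the sign of $x\cdot u$. If $u\in W(F)$, then $b(u)=0$, and so $x_a\cdot u=0$. Neither outcome depends on $a$. QED

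A further small perturbation, the same for every $a$, removes all ties between tours. Adding a constant to all lengths and scaling puts them in $[1,2]$. Our lower bounds therefore hold even for metric instances with a unique optimum.

## IV. Coded Faces

We need faces with many keys $b(s)$ that very few pairs expose. The keys will form an error-correcting code, so that a change of key forces a change in most of the tour.

We use a theorem of Gallager (5). There is a constant $\delta>0$ such that for every large multiple $m$ of 63, some 0–1 matrix $H$ with $m$ columns has three ones in each column, 63 ones in each row, and no nonzero null vector modulo 2 of weight below $\delta m$. From now on $m$ is such a number.

**Lemma 2:** There is a set $Z\subseteq\{0,1\}^m$ with $|Z|\ge2^{m/2}$, defined by $m/21$ linear equations in 63 variables each, such that every nonzero vector of $\{0,\pm1\}^m$ in the span of $Z-Z$ has at least $\delta m$ nonzero entries.

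**Proof:** Over the integers, $a\mapsto Ha$ takes at most $64^{m/21}\le2^{m/2}$ values on $\{0,1\}^m$. Let $Z$ be a largest level set. An integer vector in the span of $Z-Z$ is a null vector of $H$, and remains one modulo 2. QED

Next we regroup the bits, following the idea of Alon et al. (1) for increasing the distance of a code.

**Definition:** A *reading* with $q=2^\Delta$ values consists of $m$ tuples, each of $\Delta$ indices from $\{1,\dots,m\}$. For $a\in\{0,1\}^m$, the number $z_v(a)\in\{1,\dots,q\}$ encodes the bits of $a$ at the $v$th tuple. The reading has *error* $\varepsilon$ if every set of at least $\delta m$ indices meets all but at most $\varepsilon m$ tuples.

For each $\varepsilon>0$ such readings exist with $\Delta$ independent of $m$. Indeed, random tuples fail with probability at most $4^m(1-\delta)^{\Delta\varepsilon m}$, which is below 1 for large $\Delta$. Lengthening the tuples preserves the property.

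Suppose that $b(F)=Z$ and that $s,s'$ exposes $F$. Fix a representation
$$u=s-s'=\sum_{t\in F}\lambda_t\,t,\qquad \sum_{t\in F}\lambda_t=0.$$
The *weight* of the value $z$ at $v$ is the sum of the $\lambda_t$ with $z_v(b(t))=z$. If the tours of $F$ use a certain link exactly when $z_v=z$, then the entry of $u$ at that link is this weight.

**Lemma 3:** If the reading has error $\varepsilon$, then at all but at most $\varepsilon m$ indices $v$, at least two values have nonzero weight.

**Proof:** By Lemma 2, $b(u)$ has at least $\delta m$ nonzero entries. Suppose the $v$th tuple contains an index $i$ with $b(u)_i\ne0$. Since $b(u)_i$ is the sum of the weights at $v$ of the values whose corresponding bit is 1, some weight is nonzero. The weights at $v$ sum to zero, so a second is also nonzero. QED

We now connect the code to tours. Fix $Z$ and a reading with $q$ values.

**Definition:** A *frame* is a simple graph $G$ in which some edges are marked as *ties* and whose vertices may carry *ports*. Each port belongs to one index $v$ and is *open* for a specified set of values of $z_v$. For $a\in Z$, an *$a$-cover* is an acyclic set of edges that contains all ties, and in which the degree of each vertex plus the number of its open ports is 2.

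**Lemma 4:** There is a constant $C=C(q)\ge1$ with the following property. Let $G$ be a frame with $p$ ports that has an $a$-cover for every $a\in Z$. Let $n\ge|V(G)|+C(m+p)$, and identify the vertices of $G$ with any distinct cities. Then there are a face $F_0$ and $m$ key links such that:

1. the pairs $(b(s),\,s\cap G)$ with $s\in F_0$ are exactly the pairs consisting of a word $a\in Z$ and an $a$-cover;
2. for each $v$ and $z$, some link is used by $s\in F_0$ exactly when $z_v(b(s))=z$.

The proof is in the appendix. Encoding Boolean conditions in faces is an established technique (2,10). What matters here is that the number of extra cities depends on $m+p$ and not on the size of $G$.

By part 2, every function of $z_v$ is linear on $F_0$. Suppose that throughout a face contained in $F_0$, some linear functions of $s$ are bounded below by functions of the $z_v$, one $v$ for each bound. Then the tours attaining all the bounds, if there are any, form a face. We apply this to the following inequality.

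**Lemma 5:** Let $P_1,\dots,P_\ell,Q_1,\dots,Q_\ell$ be disjoint vertex sets, and say that an edge from $P_i$ to $Q_{i'}$ has *shift* $i'-i$. Suppose a set of such edges has exactly $d$ ends in each of $P_1,\dots,P_{\ell-j}$ and $Q_{j+1},\dots,Q_\ell$, and no other ends. Then the sum of its squared shifts is at least $d(\ell-j)j^2$, with equality exactly when every shift is $j$.

**Proof:** There are $d(\ell-j)$ edges, and their mean shift is $j$. QED

Finally, the union $U$ of two tours has maximum degree at most 4. Following a spanning tree in each component, we obtain the *embedding bound*: a graph with at most $2n$ vertices and $\kappa$ components has at most $n^\kappa4^{2n}$ maps into the cities that take edges to links of $U$.

## V. A Lower Bound on the Size of Neighborhoods

**Theorem 2:** Fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$. For large $n$, every set $\Pi$ of at most $(n!)^{1+\alpha}$ pairs leaves $2^{n^\gamma}$ candidates.

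**Proof:** Put $\varepsilon=(1-\alpha-\gamma)/7$, and let $m$ be the least multiple of 63 with $m\ge2n^\gamma$. Take a reading with error $\varepsilon$ and a constant number $q$ of values. Put
$$\ell=\lceil4Cq/\varepsilon\rceil,\qquad w=\left\lfloor\frac{(1-\varepsilon)n}{2\ell m}\right\rfloor=\Theta(n^{1-\gamma}).$$

*The frame.* There are $m$ disjoint blocks, and we call $z_v$ the *state* of block $v$. A block consists of disjoint sets $P_1,\dots,P_\ell,Q_1,\dots,Q_\ell$ of $w$ vertices each. One vertex of each set is its *terminal*.

For $1\le j\le q$ and $1\le i\le\ell-j$, choose a path $L(i,j)$ from the terminal of $P_i$ to that of $Q_{i+j}$ which alternates between these sets and covers both. All paths in all blocks are chosen independently and uniformly, each from its $((w-1)!)^2$ possibilities. Their edges are the edges of the frame. There are no ties.

Each terminal has a port that is always open. In state $z$, call $P_i$ *idle* if $i>\ell-z$, and $Q_i$ *idle* if $i\le z$. In each set that can be idle, give the terminal one more port and every other vertex two ports, all open exactly when the set is idle.

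The frame has at most $(1-\varepsilon)n$ vertices and $p\le m(2\ell+4qw)$ ports. Hence $C(m+p)\le2Cqn/\ell+o(n)\le\varepsilon n$.

*The face.* For $a\in Z$, take the paths $L(i,z)$ in each block, where $z$ is its state. They form an $a$-cover, which we call *standard*. Add isolated vertices to make $n$ in all, assign the vertices to the cities by an independent uniformly random bijection, and apply Lemma 4.

In every $a$-cover, each block satisfies Lemma 5 with $j=z$ and $d=2w-1$. Equality holds in all blocks exactly for the standard cover. So the tours of $F_0$ with standard covers form a face $F$, and $b(F)=Z$. In $F$, the edges of $L(i,z)$ are used exactly when their block has state $z$.

*Exposure.* Fix two tours, with union $U$. If they expose $F$, then by Lemma 3 at least $(1-\varepsilon)m$ blocks have two states all of whose paths lie in $U$. There are at most $(q^2+1)^m=2^{O(n)}$ ways to specify these blocks and a first and second state in each. Fix one.

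The first states give at least $(1-\varepsilon)m(\ell-q)$ disjoint paths, and so do the second states. For large $n$,
$$(1-\varepsilon)m(\ell-q)\cdot2(w-1)\ \ge\ (1-\varepsilon)^3n-o(n)\ \ge\ (1-3\varepsilon)n.$$
The first paths therefore form a forest on the $n$ vertices with at most $3\varepsilon n$ components. By the embedding bound, the bijection takes it into $U$ with probability at most $2^{O(n)}n^{3\varepsilon n}/n!$.

Condition on the bijection and the first paths. The second paths are still independent and uniform. Each has a known initial city, so it lies in $U$ with probability at most $4^{2w}/((w-1)!)^2$. All of them do so with probability at most
$$4^n\left(\frac{w-1}{e}\right)^{-(1-3\varepsilon)n}\le2^{O(n)}\,n^{-(1-\gamma-3\varepsilon)n}.$$

A given pair thus exposes $F$ with probability at most
$$2^{O(n)}n^{-(2-\gamma-6\varepsilon)n}=2^{O(n)}n^{-(1+\alpha+\varepsilon)n}.$$
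The sum over $\Pi$ tends to zero, so some $F$ is exposed by no pair in $\Pi$. Theorem 1 gives $|Z|\ge2^{n^\gamma}$ candidates. QED

**Corollary 1:** Fix $0<\gamma<1$ and $0<\theta<1-\gamma$. For large $n$, a reliable search with at most $2^{n^\gamma}$ starts has $D\ge(n!)^{(1-\gamma-\theta)/2}$. If it is direct, then $D\ge(n!)^{1-\gamma-\theta}$.

**Proof:** Otherwise it can compare at most $(n!)^{2-\gamma-\theta}$ pairs. By Theorem 2 these leave $2^{n^{\gamma+\theta/2}}$ candidates, and Lemma 1 contradicts reliability. QED

A structure with no false local optima gives a reliable direct search with one start. So in the setting of (13) itself the bound becomes $(n!)^{1-o(1)}$.

## VI. A Lower Bound on the Number of Starts

To obtain $2^{\Omega(n)}$ candidates we use blocks of constant size. The random paths of section V would then supply only a factor $2^{O(n)}$, which is too little. Instead we let different blocks share cities at random, and use subtours to keep the blocks from interfering with one another.

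**Theorem 3:** There is a constant $\beta>0$ such that, for large $n$, every set $\Pi$ of at most $(n!)^{1+\beta}$ pairs leaves $2^{\beta n}$ candidates.

**Proof:** Take a reading with error $1/100$, and call its $K$ values *classes*. Lengthen its tuples to obtain a reading with error $1/(100K)$, and call its $q$ values *states*. The state determines the class, and $K\le q$ are absolute constants. Put $J=2q+1$ and $I=\{1,\dots,\ell-J\}$. We choose the constant $\ell$ and the number $m$ later.

*The frame.* A *chain* $(P,Q)$ has two rows of vertices, $P_1,\dots,P_\ell$ and $Q_1,\dots,Q_\ell$, and all edges $P_iQ_{i+j}$ with $1\le j\le J$. Each vertex has one port. The chain is *set to $j$* if its open ports are those of the $P_i$ with $i>\ell-j$ and the $Q_i$ with $i\le j$.

Each of the $m$ blocks has two rows $A_1,\dots,A_\ell$ and $B_1,\dots,B_\ell$, with one port per vertex, and $K$ *units*. Unit $k$ consists of four chains $(X,Y)$, $(X',Y')$, $(P,Q)$, $(P',Q')$ and the following edges:

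* ties $Y_iY'_i$, $X_iQ_i$, $X'_iQ'_i$ and $P_iP'_i$, for $1\le i\le\ell$;
* *rungs* $Q_iQ'_i$, for $i\in I$;
* *contacts* $A_iP_i$ and $P'_iB_{i+k}$, for $i\in I$.

Every vertex of a unit has exactly one tie. When the block has state $z$ and class $k$, unit $k$ is *active* and the others are *passive*. The chains are then set as follows.

| | $(X,Y)$ | $(X',Y')$ | $(P,Q)$ | $(P',Q')$ |
|---|---|---|---|---|
| passive | $2z$ | $2z$ | $2z$ | $2z+1$ |
| active | $2z$ | $2z+1$ | not set | not set |

In the two chains that are not set, and in row $A$, the port at index $i$ is open exactly when $i\notin I$. The port of $B_i$ is open exactly when $i-k\notin I$. Delete the ports that are never open. Each row keeps at most $2J$ ports.

For each $i$, choose an independent uniformly random permutation $\pi_i$ of the blocks. Identify $B_i$ of block $v$ with $A_i$ of block $\pi_i(v)$. The resulting *junction* of index $i$ keeps the edges and ports of both its halves.

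The frame has $(8K+1)\ell m$ vertices. Lemma 4 requires at most $C_1m$ further cities, where $C_1$ does not depend on $\ell$. Add isolated vertices to make $n$ in all, and assign the vertices to the cities by an independent uniformly random bijection.

*The standard cover.* For $a\in Z$, take all ties, all edges of shift $j$ in each chain set to $j$, and all rungs and contacts of the active units. The degree conditions hold by inspection. We check that there is no cycle.

In a passive unit, a path passes through the eight rows in the order
$$P_i,\ Q_{i+2z},\ X_{i+2z},\ Y_{i+4z},\ Y'_{i+4z},\ X'_{i+2z},\ Q'_{i+2z},\ P'_{i-1},\ P_{i-1}.$$
In an active unit, the six rows other than $P,P'$ are passed in the order
$$Q_i,\ X_i,\ Y_{i+2z},\ Y'_{i+2z},\ X'_{i-1},\ Q'_{i-1},\ Q_{i-1}.$$
In both cases each full round lowers the index, so no cycle closes. What remains are isolated ties and the paths $A_iP_iP'_iB_{i+k}$. Each of these paths leads from a junction to one of higher index, and no junction is the upper end of two of them. They too form no cycle. The standard cover is therefore an $a$-cover, and Lemma 4 gives a face $F_0$.

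*The face.* In any $a$-cover, the chains $(X,Y)$ and $(X',Y')$ satisfy Lemma 5 with $d=1$. Requiring equality in all of them gives a face $F_1$.

Consider a tour of $F_1$. In a passive unit it contains the path
$$Q_i,\ X_i,\ Y_{i+2z},\ Y'_{i+2z},\ X'_i,\ Q'_i$$
for each $i\in I$, and hence it contains no rung. Every vertex of row $Q$ without an open port must then use a chain edge. Row $P$ has equally many vertices without open ports, so these edges saturate it. The same holds for $(P',Q')$. Thus no contact of a passive unit is used, and Lemma 5 applies to both chains.

Each half of a junction now has either an open port or one available contact, but not both. So every contact of an active unit is used. This saturates its rows $P$ and $P'$, and forces all its rungs.

Requiring equality in the passive chains $(P,Q)$ and $(P',Q')$ now gives a face $F$, consisting of the tours of $F_0$ with standard covers. We have $b(F)=Z$. In $F$, each chain edge of a standard cover is used in just one state of its block. The rungs and contacts of unit $k$ are used exactly in class $k$.

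*Exposure.* Let $G^*$ be the graph before the identifications, including the added isolated vertices. It has $n+\ell m\le2n$ vertices and $O(n)$ edges. Our random choices define a map from its vertices to the cities, uniformly distributed over $n!\,(m!)^\ell$ distinct maps.

Suppose a fixed pair of tours, with union $U$ and difference $u$, exposes $F$. Let $T$ be the spanning subgraph of $G^*$ whose edges map to links where $u\neq0$. These links lie in $U$. We bound the number of components of $T$ in each block.

(a) Suppose two states $z,z'$ have nonzero weight. In a chain that is set in both states, $T$ contains all edges of two distinct shifts $j,j'$. These form a forest, because a path alternating between the two shifts moves steadily along the rows. The forest has $j+j'\le2J$ components. Such chains contribute at most $8KJ$ components in all. They omit at most ten rows: $A$, $B$, and the rows $P,Q,P',Q'$ of at most two units. The block has at most $10\ell+8KJ$ components.

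(b) Suppose two classes $k,k'$ have nonzero weight. They contain states $z,z'$ of nonzero weight, to which we apply (a). Now $T$ also contains the rungs and contacts of units $k$ and $k'$. Unit $k$ is passive in state $z'$, so for $2\le i\le\ell-2J$ the graph $T$ contains the path
$$A_i,\ P_i,\ Q_{i+2z'},\ Q'_{i+2z'},\ P'_{i-1},\ B_{i-1+k}$$
through that unit. It likewise contains a path through unit $k'$ from $A_i$ to $B_{i-1+k'}$.

These paths cover all but $2J+1$ vertices in each of the ten rows. They connect $A_i$ to $A_{i+k-k'}$ whenever both indices are in the stated range, so together they form at most $K$ components. The block has at most
$$C_2=8KJ+K+10(2J+1)$$
components, a number independent of $\ell$.

(c) Any block has at most $(8K+2)\ell\le10K\ell$ components.

Now fix an integer $\ell\ge10(C_1+C_2)$. Let $m$ be the largest multiple of 63 with $((8K+1)\ell+C_1)m\le n$. Then $m=\Theta(n)$, and there are $C_1m+O(1)$ added vertices. By Lemma 3, case (b) fails for at most $m/100$ blocks, and case (a) for at most $m/(100K)$. For large $n$, the number of components of $T$ is therefore at most
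$$C_1m+O(1)+C_2m+\frac{\ell m}{10}+\frac{\ell m}{10}\le\frac{\ell m}{2}.$$

The fixed graph $G^*$ has $2^{O(n)}$ spanning subgraphs. By the embedding bound, the pair exposes $F$ with probability at most
$$\frac{2^{O(n)}\,n^{\ell m/2}}{n!\,(m!)^\ell}\le\frac{2^{O(n)}\,n^{-\ell m/2}}{n!}.$$
Choose $\beta>0$ so that $\beta n\le m/2$ for large $n$. Since $\ell>1$, the sum over $\Pi$ tends to zero. Theorem 1 gives $2^{m/2}\ge2^{\beta n}$ candidates. QED

As in (13), we measure effort by the worst-case number of tours examined, here summed over the runs.

**Corollary 2:** For large $n$, a search with $D\le(n!)^{\beta/2}$ and $r$ starts succeeds on some instance with probability at most $r2^{-\beta n}$. Every reliable search examines at least $2^{\beta n-1}$ tours in the worst case.

**Proof:** The first claim follows from Theorem 3 and Lemma 1. It implies the second when $D\le(n!)^{\beta/2}$. For larger $D$, make a tour with $D$ neighbors the unique optimum. A successful run examines all of them. QED

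## VII. Limits to Further Improvement

**Theorem 4:** For large $n$ there are reliable searches of the following kinds:

1. one with $D=O(\sqrt M)$ and $O(n^3\log^3n)$ starts;
2. a direct one with $D=1$ that examines $O(n^23^n)$ tours;
3. a direct one with independent uniformly random starts, taking improvements in any order, that examines $(O(\log n))^n$ tours.

**Proof:** *Part 1.* Divide the tours into $\lfloor\sqrt M\rfloor$ groups of nearly equal size. Assign each pair of groups to a different tour, and let their union be its neighborhood. Any two tours can now be compared at the start of a suitable run. Simulate Theorem A with one run per comparison, stopping at twice its bound on the expected number. With probability at least $1/2$ it returns an optimal tour, which we use as the last start.

*Part 2.* Put $h=\lceil n/3\rceil$. Write a tour in positions $0,\dots,n-1$, with city 1 in position 0. Choose the direction in which position $h+2$ holds a smaller city than position $n-h-2$. Its neighbor is obtained by reordering positions $1,\dots,h$ into the same numerical pattern as the last $h$ positions. If the patterns already agree, it has no neighbor. Every run examines at most two tours.

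Consider two paths with the same ends and the same set of at most $h-1$ interior cities, not including city 1. They can be compared in one run. Prefix city 1 if it is not an end, and extend both paths in the same way to fill positions $0,\dots,h+1$. Complete the first to a correctly directed tour whose last $h$ positions have the pattern of positions $1,\dots,h$ of the second.

The recurrence of Held and Karp (7) now finds a shortest path for every such choice of ends and interior, using $O(n^32^n)$ runs. Some optimal tour consists of three of these paths. There are at most $n^23^n$ such tours, and we start once from each.

*Part 3.* We guess a partition of the optimal tour into segments, as in (6). Put $k=\lceil n/\ln n\rceil$. Write each tour from city 1 toward its smaller neighbor, and freeze the first two positions, the last, and every $k$th. A move reorders one gap between frozen positions.

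Call two tours equivalent if they have the same city in each frozen position and the same set in each gap. The gaps contribute separately to the cost, so every local optimum is best in its equivalence class. Each class has at least
$$((k-1)!)^{n/k-3}=k^ne^{-O(n)}$$
members. Hence $(O(\log n))^n$ random starts meet the class of an optimal tour with probability at least $1/2$. The size of a neighborhood and the number of moves in a run are both at most $n\cdot k!=e^{O(n)}$. QED

Part 1 shows that the exponent in the general bound of Corollary 1 is best possible as $\gamma\to0$. Part 2 shows that Corollary 2 is best possible apart from the constant $\beta$, which is very small in our proof. Part 3 shows that even ordinary random restarts bring the total effort below $(n!)^c$ for every $c>0$.

Two gaps remain. We have not determined the best size for $2^{n^\gamma}$ starts with $\gamma$ fixed. For independent random starts, we know only that the least effort lies between $2^{\Omega(n)}$ and $2^{O(n\log\log n)}$.

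## Appendix: The Construction of the Face in Lemma 4

Introduce a Boolean variable for each bit $a_i$, each statement $z_v(a)=z$, and each port. The condition $a\in Z$ and the definitions of these variables amount to $O_q(m+p)$ conditions, each on a bounded number of variables. Write them as a formula in conjunctive normal form with $O_q(m+p)$ occurrences of literals. Repeat literals if necessary so that each clause has at least two.

**Step 1.** For a variable with $h$ occurrences, create a *wire*, a path $t_1t_2\cdots t_{5h+3}$ of new cities. Declare its last city *loose*. If the variable belongs to a port, add the wire edge $t_0t_1$, where $t_0$ is the vertex carrying the port. Otherwise declare $t_1$ loose. The value *true* is represented by using the edges $t_it_{i+1}$ with $i$ even, and *false* by using those with $i$ odd.

**Step 2.** For the $j$th occurrence of the variable, choose a *test edge* $t_it_{i+1}$ with $i\in\{5j-2,5j-1\}$, so that it is used exactly when the literal is false. No wire edge joins ends of two different test edges, and no test edge contains $t_1$.

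**Step 3.** Join the test edges of each clause by ties into one cycle, in which test edges and ties alternate.

**Step 4.** Tie each remaining city created in step 1 to its own new city, called a *plug*, and declare the plug loose. This uses $O_q(m+p)$ new cities in all. To reach exactly $n$ cities, lengthen the tie of one plug into a path of ties.

Call a tour *admissible* if it contains all ties and otherwise uses only edges of $G$, wire edges, and links between loose cities.

In an admissible tour, each city created in step 1 that is not loose uses its tie and exactly one wire edge. So every wire alternates and represents a value. Every clause is satisfied, since otherwise its cycle would be a subtour. The bits therefore form a word $a\in Z$, and the edge $t_0t_1$ of a port is used exactly when the port is open. It follows that the tour meets $G$ in an $a$-cover.

Conversely, given $a\in Z$ and an $a$-cover, add the new ties and the wire edges that represent the correct values. Every city has degree 2, except for some loose cities of degree 1. A cycle cannot contain a wire city whose tie leads to a plug, and in particular it contains no $t_1$. It must therefore lie in $G$ or be the cycle of a clause. Both are impossible, since the cover is acyclic and every clause is satisfied. We thus have disjoint paths that cover all cities and have loose ends. Joining them cyclically gives an admissible tour.

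Since admissible tours exist, they are exactly the optimal tours when ties have length $-1$, the other permitted links have length 0, and all remaining links have length 1. Let $F_0$ be this face. The link $t_2t_3$ of a wire is used exactly when its variable is true. These links supply the key links and the links required in part 2. QED
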